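\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\uG}{\underline{\mathcal{G}}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Tikhonov regularized total least squares is globally solved in logarithmically many iterations for most regularization parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The branch-and-bound algorithm BTD of Xia, Wang and Yang computes a global $\epsilon$-approximation solution of the Tikhonov regularized total least squares problem, solving one trust region subproblem per iteration. Its known iteration bounds are $O(1/\epsilon)$ and, under a differentiability assumption, $O(1/\sqrt{\epsilon})$. Yet it never took more than twenty iterations in the reported experiments. We ask for how many values of the regularization parameter $\rho$ the algorithm can be slow when the data are fixed and arbitrary. We first show that it stops after $O(\sqrt{M}\Lambda)$ iterations, where $M$ measures how fast the norm of the solution increases with $\rho$, and $\Lambda$ is $\log(1/\epsilon)$ plus logarithms of the data. The constant is absolute, and no differentiability, unimodality or nondegeneracy is assumed. A monotonicity property of the regularization path shows that $M$ is rarely large. Hence $O(\log(1/\epsilon))$ iterations suffice for almost every $\rho$. If $\log\rho$ is uniform on any interval of length $\theta\le1$, the expected number of iterations is $O(\theta^{-1/2}\log(1/\epsilon))$, and the data enter only through logarithms. Neither the order in $\epsilon$ nor the exponent of $\theta$ can be improved for this algorithm.
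\end{abstract}

\section{Introduction}

Total least squares \cite{GV80} fits a linear model $Ax\approx b$ in which both $A\in\RR^{m\times n}$ and $b\in\RR^m$ carry noise. For ill-conditioned data one adds a Tikhonov penalty. After the corrections to $A$ and $b$ are eliminated, the problem reads \cite{BB06}
\[
({\rm P})\qquad \min_{x\in\RR^n}\ r(x)+h(x),\qquad r(x):=\frac{\|Ax-b\|^2}{\|x\|^2+1},\quad h(x):=\rho\|Lx\|^2,
\]
where $\rho>0$ and $L\in\RR^{k\times n}$ has full row rank. If $k<n$, let the columns of $F$ be an orthonormal basis of the null space of $L$, and put
\[
l_1:=\lambda_{\min}(F^TA^TAF),\qquad l_2:=\lambda_{\min}\left([AF~~b]^T[AF~~b]\right).
\]
We work under the standard assumption of \cite{BB06,XWY19}, which does not involve $\rho$:
\begin{equation}
k=n\quad\text{or}\quad l_2<l_1. \label{as}
\end{equation}

Problem (P) is nonconvex. Beck and Ben-Tal \cite{BB06} reduced it to the minimization over $\alpha\ge1$ of
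\[
\G(\alpha):=\min\left\{r(x)+h(x):\ \|x\|^2=\alpha-1\right\},
\]
each value of which is given by a trust region subproblem (TRS), and they applied bisection to $\G'$. For $L=I$ the function $\G$ is unimodal \cite{BB06} and (P) has a convex reformulation \cite{YXWP18}. For general $L$, bisection may end at a non-global minimizer. Xia, Wang and Yang \cite{XWY19} removed this defect with a branch-and-bound method, the BTD algorithm. They proved that it needs $O(1/\epsilon)$ evaluations of $\G$, and $O(1/\sqrt\epsilon)$ if the hard case of (TRS) never occurs. To our knowledge, these remain the best published bounds on the number of (TRS) needed for (P). The recent paper \cite{NN26} concerns attainment when $k<n$. General methods for problems with a fixed number of quadratic constraints \cite{Bi16} are polynomial in $n$ and $\log(1/\epsilon)$, but they rest on real algebraic geometry and are not intended for problems of practical size.

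The bounds of \cite{XWY19} are far from the behavior reported there. With $\epsilon=10^{-6}$ and $n$ up to $5000$, the algorithm never used more than twenty iterations, whatever the dimension and the noise level. Now $A$, $b$ and $L$ come from the application, but $\rho$ is chosen by the user, and only roughly. This suggests the following question.
\begin{quote}
\emph{For fixed and arbitrary $(A,b,L)$, for how many values of $\rho$ can the BTD algorithm be slow, and what distinguishes these values?}
\end{quote}

Our main result is that the algorithm can be slow only where the norm of the regularized solution increases steeply with $\rho$, and that such $\rho$ are rare. Let $T$ be the number of iterations. Theorem \ref{thm:main} states that $T\le C\sqrt{M}\,\Lambda$. Here $C$ is an absolute constant, $\Lambda$ is the logarithmic term (\ref{Lam}), and $M\ge 1$ is the growth rate (\ref{M}) of the solution norm. Theorem \ref{thm:smooth} deduces that, if $\log\rho$ is uniform on any interval of length $\theta$, then
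\[
\mathbb{E}\left[\frac{T}{\Lambda}\right]\le C\sqrt{1+\frac{1+\log\Gamma}{\theta}},
\]
where $\Gamma$ is the explicit condition number (\ref{Gam}). Thus the polynomial dependence on $1/\epsilon$ becomes logarithmic, as it is for bisection, while global optimality is still certified. The algorithm is unchanged, the hard case is allowed, and the bounds do not involve $m$ or $n$.

Several earlier ideas are related. It is known from the study of the cluster problem \cite{DK94,WSB14} that second-order bounds leave boundedly many boxes per level near a nondegenerate minimizer. The constants there depend on the Hessian and on the prefactor of the bound, and neither is under control here. Counting evaluations by an integral of a local scale goes back to Hansen, Jaumard and Lu \cite{HJL91}; see also \cite{BCG21}. Those results use a known Lipschitz constant, whereas BTD takes its curvature from multipliers and may split an interval very unevenly. Theorem \ref{thm:smooth} is a smoothed analysis in the sense of Spielman and Teng \cite{ST04}, recently pursued for continuous optimization in \cite{CC26}, with the difference that a single scalar is perturbed. Exploiting the monotone dependence of an optimizer on a random weight is familiar from discrete optimization \cite{BV06}.

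Section 2 recalls the algorithm. Section 3 bounds the variation of the solution norm along the regularization path. Section 4 proves the iteration bounds, Section 5 gives lower bounds, and Section 6 concludes.

We write $v$ for the optimal value of (P). Norms are Euclidean or spectral, logarithms are natural, $|J|$ is the Lebesgue measure of $J$, and $\osc_Jf:=\sup_Jf-\inf_Jf$. The relation $X\lesssim Y$ means $X\le CY$ with an \emph{absolute} constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. As in the iteration bounds of \cite{XWY19}, each (TRS) is solved exactly.

\section{The BTD algorithm}

We begin with the known facts that will be used.

\begin{thm}[\cite{BB06}]\label{thm:bb}
Under (\ref{as}), the minimum of {\rm (P)} is attained, and $v\le l_2$ if $k<n$. The function $\G$ is continuous on $[1,\infty)$.
\end{thm}

\begin{thm}[\cite{G81,MS83}]\label{thm:trs}
Let $\alpha>1$ and $\|x_\alpha\|^2=\alpha-1$. Then $x_\alpha$ attains $\G(\alpha)$ if and only if there is $\nu_\alpha\in\RR$ with
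\[
K_\alpha:=A^TA+\alpha\rho L^TL-\nu_\alpha I\succeq0,\qquad K_\alpha x_\alpha=A^Tb.
\]
\end{thm}

We fix such a pair for each $\alpha>1$ and put $h_\alpha:=h(x_\alpha)$. In the notation of \cite{XWY19}, $\nu_\alpha=\alpha\lambda(\alpha)$.

Let $\beta>1$. The quadratic function $\|Ax-b\|^2+\beta h(x)-\nu_\beta(\|x\|^2+1)$ has Hessian $2K_\beta$ and is stationary at $x_\beta$. Therefore, for every $x$, with $\alpha=\|x\|^2+1$,
\begin{equation}
\alpha\big(r(x)+h(x)\big)-\beta\G(\beta)-\big(\nu_\beta+h(x)\big)(\alpha-\beta)=(x-x_\beta)^TK_\beta(x-x_\beta)\ge0. \label{id}
\end{equation}

The underestimator of \cite{XWY19} on $[\alpha_1,\alpha_2]$ is the function $\uG(\alpha)=c_1\alpha+c_2/\alpha+c_3$ that agrees with $\G$ at both endpoints and has
\[
c_1=\frac{\nu_{\alpha_2}-\nu_{\alpha_1}}{\alpha_2-\alpha_1}.
\]
Take $x=x_\alpha$ in (\ref{id}) and combine the cases $\beta=\alpha_1,\alpha_2$ with the weights $w_1=\frac{\alpha_2-\alpha}{\alpha_2-\alpha_1}$ and $w_2=1-w_1$. This gives
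\begin{equation}
\alpha\big(\G(\alpha)-\uG(\alpha)\big)=\sum_{i=1}^2w_i(x_\alpha-x_{\alpha_i})^TK_{\alpha_i}(x_\alpha-x_{\alpha_i})\ge0. \label{gap}
\end{equation}
Let $LB$ be the minimum of $\uG$ on $[\alpha_1,\alpha_2]$. If it is not attained at an endpoint, then $c_1>0$ and the minimizer $z$, called the \emph{split point}, satisfies
\begin{equation}
z^2=\alpha_1\alpha_2\left(1-\frac{\G(\alpha_2)-\G(\alpha_1)}{\nu_{\alpha_2}-\nu_{\alpha_1}}\right),\qquad \uG(\alpha)=LB+c_1\frac{(\alpha-z)^2}{\alpha}. \label{split}
\end{equation}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
{\bf BTD algorithm \cite{XWY19}}\\
1. Input $A,b,L,\rho$, a tolerance $\epsilon>0$ and an interval $[\alpha_{\min},\alpha_{\max}]$.\\
2. Evaluate $\G$ and $\nu$ at $\alpha_{\min}$, at $\alpha_{\max}$, and at the split point if there is one.\\
3. Let $UB$ be the least value of $\G$ found so far. Among the intervals between consecutive evaluated points, select one with the least $LB$.\\
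4. If $LB\ge UB-\epsilon$, output the best point found. Otherwise evaluate $\G$ and $\nu$ at the split point of the selected interval and go to Step 3.
}}
\end{center}

The number $T$ of iterations is the number of evaluations. For each $\rho$ we fix an arbitrary optimal solution $x^*(\rho)$ of (P) and put $\alpha^*=\alpha^*(\rho):=\|x^*(\rho)\|^2+1$. About the initial interval we assume only that
\[
1<\alpha_{\min}\le\alpha^*\le\alpha_{\max}.
\]
When $A^Tb\ne0$, such an interval is given in closed form in \cite[Sections 2 and 3]{XWY19}, and it does not depend on $\epsilon$. Finally, we define
\begin{equation}
B:=\|A\|^2+\|b\|^2+\rho\|L\|^2+\epsilon,\qquad \Lambda:=\log\frac{3B\alpha_{\max}}{\epsilon\,(1-1/\alpha_{\min})}>1. \label{Lam}
\end{equation}

\section{Bounds on the norm along the regularization path}

As $\rho$ grows, $\|Lx^*(\rho)\|$ does not increase, but $\|x^*(\rho)\|$ may go up or down and may jump. In this section we show that $\sqrt\rho\,\alpha^*(\rho)$ is nevertheless monotone. We need the following optimality condition, whose first-order part is well known \cite{LV13}.

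\begin{lem}\label{lem:opt}
Let $\hat x$ be optimal for {\rm (P)} with parameter $\hat\rho$. Put $\hat\alpha=\|\hat x\|^2+1$ and $\hat K=A^TA+\hat\alpha\hat\rho L^TL-r(\hat x)I$. Then, for every $x$, with $\alpha=\|x\|^2+1$,
\begin{equation}
\alpha\big(r(x)-r(\hat x)\big)+\hat\alpha\hat\rho\left(\|Lx\|^2-\|L\hat x\|^2\right)=(x-\hat x)^T\hat K(x-\hat x)\ge0. \label{opt}
\end{equation}
\end{lem}

\begin{proof}
Stationarity of the objective gives $\hat K\hat x=A^Tb$. So the left side of (\ref{opt}) is a quadratic function with Hessian $2\hat K$ whose value and gradient vanish at $\hat x$. This proves the equality. If $\hat x\neq0$, then $\hat x$ solves the (TRS) at $\hat\alpha$ and its multiplier must be $r(\hat x)$, so $\hat K\succeq0$ by Theorem \ref{thm:trs}. If $\hat x=0$, then $2\hat K$ is the Hessian of the objective at its minimizer, and again $\hat K\succeq0$.
\end{proof}

Let $\kappa_L^2:=\lambda_{\max}(LL^T)/\lambda_{\min}(LL^T)$, and define
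\begin{equation}
\Gamma:=\kappa_L^2\quad\text{if }k=n,\qquad \Gamma:=\frac{4\kappa_L^2\,\|[A~~b]\|^2}{(\sqrt{l_1}-\sqrt{l_2})^2}\quad\text{if }k<n. \label{Gam}
\end{equation}

\begin{thm}\label{thm:path}
For $0<\rho_1<\rho_2$,
\[
\sqrt{\frac{\rho_1}{\rho_2}}\le\frac{\alpha^*(\rho_2)}{\alpha^*(\rho_1)}\le\Gamma .
\]
\end{thm}

\begin{proof}
Write $x_i=x^*(\rho_i)$, $\alpha_i=\alpha^*(\rho_i)$, $r_i=r(x_i)$ and $q_i=\|Lx_i\|^2$. Optimality gives
\[
\rho_1(q_1-q_2)\le r_2-r_1\le\rho_2(q_1-q_2),
\]
so $q_1\ge q_2$. By (\ref{opt}),
\[
\alpha_2(r_2-r_1)+\alpha_1\rho_1(q_2-q_1)\ge0,\qquad \alpha_1(r_1-r_2)+\alpha_2\rho_2(q_1-q_2)\ge0.
\]
Multiplying by $\alpha_1$ and $\alpha_2$ respectively and adding, we get $(\rho_2\alpha_2^2-\rho_1\alpha_1^2)(q_1-q_2)\ge0$. This proves the lower bound if $q_1>q_2$.

If $q_1=q_2$, then $r_1=r_2$ and $x_2$ is also optimal for $\rho_1$. Apply the equality in (\ref{opt}) with $\hat\rho=\rho_1$ at both points. For $d=x_2-x_1$ it gives
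\[
\|Ad\|^2+\alpha_i\rho_1\|Ld\|^2=r_1\|d\|^2,\qquad i=1,2.
\]
If $\alpha_1\ne\alpha_2$, then $d\ne0$ and $Ld=0$. Hence $k<n$ and $l_1\le r_1\le l_2$ by Theorem \ref{thm:bb}, contrary to (\ref{as}). So $\alpha_1=\alpha_2$, and the lower bound holds.

For the upper bound, write $x_2=w+w'$ with $w$ in the range of $L^T$ and $Lw'=0$. From $q_2\le q_1$ we get $\|w\|\le\kappa_L\|x_1\|$, so $\omega:=\sqrt{1+\|w\|^2}\le\kappa_L\sqrt{\alpha_1}$. This settles the case $k=n$. If $k<n$, then $r_2\le l_2$, and
\[
\sqrt{l_1}\,(\sqrt{\alpha_2}-\omega)\le\sqrt{l_1}\,\|w'\|\le\|Aw'\|\le\|Ax_2-b\|+\|Aw-b\|\le\sqrt{l_2\alpha_2}+\|[A~~b]\|\,\omega .
\]
Since $\sqrt{l_1}\le\|[A~~b]\|$, it follows that $\alpha_2\le\Gamma\alpha_1$.
\end{proof}

The cost of the algorithm will be governed by the growth rate
\begin{equation}
M=M(\rho):=1+\sup_{0<|\tau|\le1}\ \max\left\{0,\ \frac1\tau\log\frac{\alpha^*(e^\tau\rho)}{\alpha^*(\rho)}\right\}\in[1,\infty]. \label{M}
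\end{equation}
Note that $M=1$ if $\|x^*(\cdot)\|$ is nonincreasing on $[\rho/e,e\rho]$. This is always so when $L=I$.

\begin{prop}\label{prop:tail}
Let $\log\rho$ be uniform on an interval of length $\theta>0$, and put
\begin{equation}
Z:=1+\frac{1+\log\Gamma}{\theta}. \label{Z}
\end{equation}
Then $\mathbb{P}(M>1+\lambda)\le2Z/\lambda$ for all $\lambda>0$, and $\mathbb{E}\sqrt M\le4\sqrt Z$.
\end{prop}

\begin{proof}
By Theorem \ref{thm:path}, $w(\sigma):=\log\alpha^*(e^\sigma)+\sigma/2$ is nondecreasing. Enlarge the given interval by $1$ on each side, and extend $w$ from there by constants. The Stieltjes measure $dw$ then has mass at most $\log\Gamma+\theta/2+1\le\theta Z$. The uncentered Hardy--Littlewood maximal function of $dw$ at $\log\rho$ is at least $M-1$. By the weak-type inequality on the line, it exceeds $\lambda$ on a set of measure at most $2\theta Z/\lambda$. This is the first claim. Consequently,
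\[
\mathbb{E}\sqrt M\le1+\int_0^\infty\min\{1,2Z/u^2\}\,du=1+2\sqrt{2Z}\le4\sqrt Z.\qedhere
\]
\end{proof}

All random quantities in this paper are bounded in terms of this maximal function, which is measurable. Our estimates therefore hold for outer probabilities and expectations, however ties are broken.

\section{Iteration bounds based on the growth rate}

In this section $\rho$ and $\epsilon$ are fixed. We first bound $T$ by the integral of the reciprocal of a local length scale, and then bound this integral in terms of $M$. For $\alpha>1$ define
\[
g(\alpha):=\G(\alpha)-v+\epsilon,\quad E(\alpha):=\alpha g(\alpha),\quad s_\alpha:=\nu_\alpha+h_\alpha-v+\epsilon,\quad \mu_\alpha:=\nu_\alpha-h_\alpha .
\]
Inequality (\ref{id}) with $x=x_\alpha$ reads
\begin{equation}
E(\alpha)\ge E(\beta)+(\nu_\beta+h_\alpha-v+\epsilon)(\alpha-\beta)\qquad(\alpha,\beta>1). \label{pair}
\end{equation}
Using it in both orders, we obtain
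\begin{equation}
\left|\frac{E(\beta)-E(\alpha)}{\beta-\alpha}-\frac{s_\alpha+s_\beta}2\right|\le\frac{\mu_\beta-\mu_\alpha}2\qquad(\alpha<\beta). \label{trap}
\end{equation}
So $s$ plays the role of the derivative of $E$, and $\mu$ is nondecreasing.

\subsection{An integral bound on the number of iterations}

Call a compact interval $J\subset(1,\infty)$ \emph{calm} if
\[
\max J\le2\min J\qquad\text{and}\qquad|J|\left(\sup\nolimits_J|s|+\osc_J\mu\right)\le\min\nolimits_JE .
\]
Subintervals of calm intervals are calm. By (\ref{trap}), and because $2\nu-s-\mu$ is constant, a calm interval satisfies
\begin{equation}
\max\nolimits_JE\le2\min\nolimits_JE,\qquad\max\nolimits_Jg\le4\min\nolimits_Jg,\qquad|J|\osc_J\nu\le\min\nolimits_JE. \label{calm}
\end{equation}
Let $R(\alpha)$ be half the supremum of the radii of calm intervals centered at $\alpha$. Then $R$ is $1$-Lipschitz, $R(\alpha)\le\alpha/3$, and $[\alpha-R(\alpha),\alpha+R(\alpha)]$ is calm.

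Multiplying $K_\alpha x_\alpha=A^Tb$ by $x_\alpha^T$ gives $|\nu_\alpha|\le\|A\|^2+\alpha\rho\|L\|^2+\|A^Tb\|/\sqrt{\alpha-1}$. Hence $|s_\alpha|+|\mu_\alpha|\lesssim B\alpha^2/(\alpha-1)$. Together with $E(\alpha)\ge\epsilon\alpha$, this yields the second of the crude bounds
\begin{equation}
\epsilon\le g(\alpha)\le B\alpha,\qquad R(\alpha)\gtrsim\frac\epsilon B\left(1-\frac1\alpha\right), \label{crude}
\end{equation}
and the first is immediate.

\begin{prop}\label{prop:count}
$\displaystyle T\lesssim1+\int_{\alpha_{\min}}^{\alpha_{\max}}\frac{d\alpha}{R(\alpha)}$.
\end{prop}

\begin{proof}
Suppose that $[\alpha_1,\alpha_2]$ is split at $z$ in Step 4. Its lower bound is the least one, so $LB\le v$. Also $LB<\G(\alpha_i)-\epsilon$. Thus $\G(\alpha_i)-LB\ge g(\alpha_i)/2$, and (\ref{split}) gives
\begin{equation}
c_1(z-\alpha_i)^2\ge E(\alpha_i)/2,\qquad i=1,2. \label{act}
\end{equation}
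It follows that $(\alpha_2-\alpha_1)(\nu_{\alpha_2}-\nu_{\alpha_1})=c_1(\alpha_2-\alpha_1)^2\ge2\min_iE(\alpha_i)$. By (\ref{calm}), a calm interval is never split in Step 4.

Let $\eta>0$ be a small absolute constant. Call a split in Step 4 \emph{long} if $\min_i|z-\alpha_i|>\eta R(z)$, and \emph{short} otherwise.

\emph{Long splits.} Let $z'$ and $z$ be the points of two long splits, $z$ being the later one. Then $R(z)<|z-z'|/\eta$, and so $R(z')\le2|z-z'|/\eta$. The intervals of radius $\eta R/4$ around these points are therefore disjoint. Each lies in $[\alpha_{\min},\alpha_{\max}]$ and contributes at least $\eta/4$ to the integral. This bounds the number of long splits.

\emph{Short splits.} Split intervals are nested or have disjoint interiors. So it suffices to prove the following claim and apply it to the maximal intervals having a short split.

\emph{Claim. If $Q$ has a short split, then the number of splits of $Q$ and of its subintervals is $\lesssim\int_Qd\alpha/R$.}

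Let $z$ be the split point of $Q$, $z_0$ the nearer endpoint and $\beta$ the other endpoint. Put
\[
R_0=R(z),\qquad J=[z-R_0,z+R_0],\qquad E_0=\min\nolimits_JE .
\]
Since $Q$ is not calm, $|\beta-z|>R_0$. By (\ref{calm}),
\begin{equation}
\osc_J\nu\le\frac{E_0}{2R_0},\qquad\osc_J\G\le\frac{3E_0}{z}. \label{osc}
\end{equation}
As long as the interval $Q_i$ with endpoints $z_i$ and $\beta$ is split, let $z_{i+1}$ be its split point, $a_i$ its coefficient $c_1$, and $d_i=|z_{i+1}-z_i|$. Thus $z_1=z$ and $d_0\le\eta R_0$. We show by induction that $d_{i+1}\le\frac34d_i$ whenever $Q_{i+1}$ is split.

By the induction hypothesis, $z_0,\dots,z_{i+1}$ lie within $4d_0\le R_0/2$ of $z$. Their distances to $\beta$ are therefore $\asymp|\beta-z|$. By (\ref{act}), $a_id_i^2\ge E_0/2$, so
\begin{equation}
|\nu_\beta-\nu_{z_i}|=a_i|\beta-z_i|\ge\frac{E_0}{4\eta^2R_0}\ge2\osc_J\nu. \label{big}
\end{equation}
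By (\ref{split}),
\[
p_i:=\frac{z_{i+1}^2}{z_i}=\beta\left(1-\frac{\G(\beta)-\G(z_i)}{\nu_\beta-\nu_{z_i}}\right),
\]
and a direct computation gives
\[
p_{i+1}-p_i=\frac{\beta\big(\G(z_{i+1})-\G(z_i)\big)-(\beta-p_i)(\nu_{z_{i+1}}-\nu_{z_i})}{\nu_\beta-\nu_{z_{i+1}}}.
\]
We have $\beta/z\le2|\beta-z|/R_0$. Also $|p_i-z_i|\le3d_i$, so $|\beta-p_i|\lesssim|\beta-z|$. By (\ref{osc}), the numerator is $\lesssim|\beta-z|E_0/R_0$ in modulus. By (\ref{big}), the denominator is $\gtrsim a_i|\beta-z|$ in modulus. Hence
\[
|p_{i+1}-p_i|\lesssim\frac{E_0}{a_iR_0}\le\frac{2d_i^2}{R_0}\le2\eta d_i .
\]
Since $d_i\lesssim\eta z_i$, we conclude that
\[
d_{i+1}=\left|\sqrt{z_{i+1}p_{i+1}}-z_{i+1}\right|=z_{i+1}\left|\sqrt{z_{i+1}/z_i}-1\right|+O(\eta d_i)=\left(\tfrac12+O(\eta)\right)d_i,
\]
with absolute constants. For small $\eta$ this completes the induction.

The intervals between $z_i$ and $z_{i+1}$ lie in $J$ and are never split. So the only split subintervals of $Q$ are the $Q_i$. By (\ref{big}) with $i=0$, all $a_i\asymp a_0$. For small $\eta$ we have
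\[
\frac{(\beta-z)^2}{\beta}\ge\frac{R_0^2}{z+R_0}\ge\frac{2d_0^2}{z_0},
\]
so (\ref{split}) yields $a_0d_0^2/z_0\le\G(\beta)-\G(z_0)\le g(\beta)$. If $Q_i$ is split, then
\[
\frac{z_0g(z_0)}4\le\frac{E_0}2\le a_id_i^2\lesssim\left(\frac9{16}\right)^iz_0g(\beta).
\]
The number of splits is thus $\lesssim1+|\log(g(\beta)/g(z_0))|$.

Finally, traverse $Q$ by steps $\alpha\mapsto\alpha+R(\alpha)$. Each step changes $g$ by a factor of at most $4$, and each complete step contributes at least $1/2$ to $\int_Qd\alpha/R$. This integral is also at least $1/2$, because $|\beta-z|>R(z)$. The claim follows.
\end{proof}

\subsection{Two estimates for the integral}

The first lemma is the source of the square root in our bounds.

\begin{lem}\label{lem:local}
Let $J\subset(1,\infty)$ be a compact interval with $\max J\le2\min J$, and let $J'$ be its middle half. Suppose that $\sup_J|s|\le V$, $\osc_J\mu\le V$ and $\min_JE\ge E_0$, where $V,E_0>0$. Then
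\[
\int_{J'}\frac{d\alpha}{R(\alpha)}\lesssim1+\sqrt{\frac{V|J|}{E_0}}.
\]
\end{lem}

\begin{proof}
We first show that a family of disjoint non-calm intervals $Q\subset J$ of length $\ell$ has $\lesssim V\ell/E_0$ members. Put $S_Q=\sup_Q|s|$.

A member with $\osc_Q\mu\ge S_Q$ has $\osc_Q\mu>E_0/(2\ell)$. Since $\mu$ is monotone, there are at most $2V\ell/E_0$ such members.

Any other member has $\min_QE<2\ell S_Q$. Pick $\beta\in Q$ with $|s_\beta|>S_Q/2$. Then $|s_\beta|>E_0/(4\ell)$, and (\ref{trap}) gives
\[
E(\beta)\le\min\nolimits_QE+\tfrac32\ell S_Q\le7\ell|s_\beta|.
\]
Group these members by the sign of $s_\beta$ and by the number $\lambda=2^iE_0/(4\ell)$, $i\ge0$, for which $\lambda\le|s_\beta|<2\lambda$. In a nonempty group, $\lambda\le V$ and $0<E(\beta)\le14\lambda\ell$.

Let $\beta<\beta'$ belong to two members of one group with $28$ other members of that group between them. Then $\beta'-\beta\ge28\ell$, so the difference quotient in (\ref{trap}) has modulus at most $\lambda/2$. This forces $\mu_{\beta'}-\mu_\beta\ge\lambda$. Hence the group has at most $29(1+V/\lambda)\le58V/\lambda$ members. Summing over $i$ and over the two signs proves the bound on the family.

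Now let $\ell\le|J|/2$. If $\alpha\in J'$ and $4R(\alpha)<\ell$, then the interval of length $\ell$ centered at $\alpha$ lies in $J$ and is not calm. Taking a maximal disjoint family of such intervals shows that
\[
|\{\alpha\in J':4R(\alpha)<\ell\}|\lesssim V\ell^2/E_0 .
\]
With $\ell_0=\min\{|J|/2,\sqrt{E_0|J|/V}\}$, we obtain
\[
\int_{J'}\frac{d\alpha}{4R(\alpha)}=\int_0^\infty|\{\alpha\in J':4R(\alpha)<\ell\}|\,\frac{d\ell}{\ell^2}\lesssim\frac{V\ell_0}{E_0}+\frac{|J|}{\ell_0},
\]
which gives the assertion.
\end{proof}

\begin{lem}\label{lem:convex}
Let $\Psi$ be positive, Lipschitz and convex on a compact interval $W$. Let $Y>0$, and let $S$ be an interval whose $Y$-neighborhood lies in $W$. For $\xi\in S$, let $\delta(\xi)$ be the largest $\delta\le Y/2$ such that $\max\Psi\le2\min\Psi$ on $[\xi-\delta,\xi+\delta]$. Then
\[
\int_S\frac{d\xi}{\delta(\xi)}\le\frac{2|S|}Y+32\log\frac{\max_W\Psi}{\min_W\Psi}.
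\]
\end{lem}

\begin{proof}
Put $\psi=|\Psi'|/\Psi$, which is defined almost everywhere. By convexity, $\int_W\psi\le2\log(\max_W\Psi/\min_W\Psi)$.

Suppose $\delta(\xi)<\ell\le Y/2$. Then $\log\Psi$ varies by more than $\log2$ on $[\xi-\ell,\xi+\ell]$, so this interval contains a point $\beta$ with $\psi(\beta)>1/(3\ell)$. If $\beta'$ lies on the side of $\beta$ on which $\Psi$ increases, convexity gives
\[
\Psi(\beta')\le\Psi(\beta)+|\Psi'(\beta')||\beta'-\beta|,\qquad|\Psi'(\beta')|\ge|\Psi'(\beta)|.
\]
Hence $1/\psi(\beta')\le1/\psi(\beta)+|\beta'-\beta|$. So the set $X_\ell=\{\psi>1/(4\ell)\}$ meets $[\xi-2\ell,\xi+2\ell]$ in measure at least $\ell$. By Fubini's theorem, $|\{\delta<\ell\}|\le4|X_\ell|$. Therefore
\[
\int_S\frac{d\xi}{\delta(\xi)}=\int_0^\infty|\{\delta<\ell\}|\frac{d\ell}{\ell^2}\le\frac{2|S|}Y+4\int_0^\infty|X_\ell|\frac{d\ell}{\ell^2}=\frac{2|S|}Y+16\int_W\psi.\qedhere
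\]
\end{proof}

\subsection{The complexity of the algorithm}

We now compare the (TRS) solutions $x_\alpha$ with the solution of (P) for a neighboring parameter. The comparison shows that, at each scale of distance from $\alpha^*$, the function $E$ is within a factor $O(M)$ of a convex function.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $(A,b,L)$ satisfying (\ref{as}) and all $\rho,\epsilon>0$, the BTD algorithm finds a global $\epsilon$-approximation solution in
\[
T\le C\sqrt{M(\rho)}\;\Lambda
\]
iterations.
\end{thm}

\begin{proof}
We may assume $M<\infty$. By Proposition \ref{prop:count}, it suffices to bound $\int d\alpha/R$ over the part of $[\alpha_{\min},\alpha_{\max}]$ on one side of $\alpha^*$. Let $\sigma=1$ for the right side and $\sigma=-1$ for the left side. We say that $\alpha>1$ is \emph{beyond} $\beta$ if $\sigma(\alpha-\beta)\ge0$.

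\emph{Step 1: decomposition.} Put $y(\alpha)=\min\{1,\log\alpha,|\log(\alpha/\alpha^*)|\}$, and define
\[
\beta_0=\alpha^*\exp(\sigma e^{-\Lambda}),\qquad\beta_{j+1}=\beta_j\exp\big(\sigma y(\beta_j)/10\big).
\]
Since $e^{-\Lambda}\le\frac13\log\alpha_{\min}$, all $\beta_j$ exceed $1$. Also $0.9\le y(\beta_{j+1})/y(\beta_j)\le1.1$.

Each step multiplies $|\log(\beta_j/\alpha^*)|\le1$ by $1.1$, or multiplies $\log\beta_j\le1$ by $0.9$, or changes $\log\beta_j$ by $0.1$. Hence the sequence leaves $[\alpha_{\min},\alpha_{\max}]$ after $\lesssim\Lambda$ steps. By (\ref{crude}), the part of the integral between $\alpha^*$ and $\beta_1$ is $\lesssim1$.

Let $S_j$ be the interval between $\beta_j$ and $\beta_{j+1}$, and let $g_j$ be the infimum of $g$ beyond $\beta_j$. The sequence $g_j$ is nondecreasing, and $\epsilon\le g_j\le B\beta_j$. We shall prove that
\begin{equation}
\int_{S_j}\frac{d\alpha}{R(\alpha)}\lesssim\sqrt M\left(1+\log\frac{g_{j+3}}{g_{j-1}}\right),\qquad j\ge1. \label{shell}
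\end{equation}
Summing over the $S_j$ that meet $[\alpha_{\min},\alpha_{\max}]$ then proves the theorem, because the logarithms telescope to a total of $\lesssim\Lambda$.

Fix $j\ge1$, and put $y=y(\beta_j)$ and $W=S_{j-1}\cup S_j\cup S_{j+1}$. Each of these three intervals has length $\asymp\beta_jy$, and $\max W\le2\min W$.

\emph{Step 2: a neighboring parameter.} Let
\[
t=\exp\left(\frac{\sigma y}{2M}\right),\qquad\hat x=x^*(t\rho),\qquad\hat\alpha=\alpha^*(t\rho).
\]
Theorem \ref{thm:path} and (\ref{M}) give $-\frac12|\log t|\le\sigma\log(\hat\alpha/\alpha^*)\le(M-1)|\log t|$. Hence
\[
|\log(\hat\alpha/\alpha^*)|\le y/2,\qquad\sigma\log(t\hat\alpha/\alpha^*)\le y/2 .
\]
If $\alpha$ is beyond $\beta_{j-1}$, then $\sigma\log(\alpha/\alpha^*)\ge0.9y$, and so $\sigma\log(\alpha/(t\hat\alpha))\ge0.4y$. Thus $t-1$, $\alpha-t\hat\alpha$ and $\alpha-\hat\alpha$ all have the sign $\sigma$, and
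\[
|t-1|\gtrsim y/M,\qquad|\alpha-t\hat\alpha|\gtrsim\alpha y .
\]
With $h$ still weighted by $\rho$, put
\[
D_\alpha=\G(\alpha)-r(\hat x)-h(\hat x),\qquad H_\alpha=h_\alpha-h(\hat x),\qquad N_\alpha=\nu_\alpha-r(\hat x).
\]
Then $D_\alpha\le g(\alpha)$, since $r(\hat x)+h(\hat x)\ge v$. Moreover,
\begin{align}
D_\alpha+(t-1)H_\alpha&\ge0, \label{A}\\
\alpha D_\alpha&\ge(\alpha-t\hat\alpha)H_\alpha, \label{Bq}\\
(\alpha-\hat\alpha)N_\alpha&\ge\alpha D_\alpha. \label{Cq}
\end{align}
Here (\ref{A}) is the optimality of $\hat x$ for the parameter $t\rho$, (\ref{Bq}) is (\ref{opt}) with $x=x_\alpha$, and (\ref{Cq}) is (\ref{id}) for the point $\hat x$ and the multiplier $\nu_\alpha$.

Use (\ref{Bq}) if $\sigma H_\alpha\ge0$ and (\ref{A}) otherwise, and then use (\ref{Cq}). For all $\alpha$ beyond $\beta_{j-1}$, this gives
\begin{equation}
0\le D_\alpha\le g(\alpha),\qquad|H_\alpha|\lesssim\frac{Mg(\alpha)}y,\qquad\sigma N_\alpha\ge0. \label{H}
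\end{equation}

\emph{Step 3: upper bounds on $W$.} We claim that
\begin{equation}
y|N_\beta|\lesssim Mg_{j+3},\qquad D_\beta\lesssim Mg_{j+3}\qquad(\beta\in W). \label{up}
\end{equation}
Inequality (\ref{pair}) is equivalent to $\alpha D_\alpha\ge\beta D_\beta+(N_\beta+H_\alpha)(\alpha-\beta)$. Let $\alpha$ be beyond $\beta_{j+3}$. Then $|\alpha-\beta|\gtrsim\alpha y$, and (\ref{H}) gives
\begin{equation}
|N_\beta|+\frac{\beta D_\beta}{|\alpha-\beta|}\le\frac{\alpha D_\alpha}{|\alpha-\beta|}+|H_\alpha|\lesssim\frac{Mg(\alpha)}y. \label{far}
\end{equation}
Taking the infimum over $\alpha$ proves the first bound in (\ref{up}).

Suppose that $y=|\log(\beta_j/\alpha^*)|$, or that $\sigma=1$ and $y=1$. Then $|\beta-\hat\alpha|\lesssim\beta y$, and the second bound follows from the first and (\ref{Cq}). In the remaining case, $\sigma=-1$ and $y=\min\{1,\log\beta_j\}$. Then $|\alpha-\beta|/\beta\le1-1/\beta\lesssim y$, and the second bound follows from (\ref{far}).

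\emph{Step 4: a convex majorant.} The number $\phi=g(\alpha)-D_\alpha$ does not depend on $\alpha$, and $0\le\phi\le g_{j-1}$ by (\ref{H}). Put $P_\alpha=N_\alpha+\phi$. Then $s=P+H$, the function $\mu-(P-H)$ is constant, and (\ref{pair}) becomes
\begin{equation}
E(\alpha)\ge E(\beta)+(P_\beta+H_\alpha)(\alpha-\beta). \label{pair2}
\end{equation}
On $W$, define the Lipschitz convex function
\[
\Psi(\alpha)=\max\Big\{M\beta_jg_{j-1},\ \sup_{\beta\in W}\big[E(\beta)+P_\beta(\alpha-\beta)\big]\Big\}.
\]
Taking $\beta=\alpha$ shows that $E\le\Psi$. By (\ref{pair2}) and (\ref{H}), each bracket is at most $E(\alpha)+|H_\alpha||W|\lesssim ME(\alpha)$. By (\ref{up}), each bracket is also $\lesssim M\beta_jg_{j+3}$. Therefore, on $W$,
\begin{equation}
E\le\Psi\lesssim ME,\qquad M\beta_jg_{j-1}\le\Psi\lesssim M\beta_jg_{j+3}. \label{Psi}
\end{equation}
Lemma \ref{lem:convex}, with $S=S_j$ and $Y=\min\{|S_{j-1}|,|S_{j+1}|\}$, now gives
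\begin{equation}
\int_{S_j}\frac{d\xi}{\delta(\xi)}\lesssim1+\log\frac{g_{j+3}}{g_{j-1}}. \label{del}
\end{equation}

\emph{Step 5: conclusion.} Fix $\xi\in S_j$ and write $\delta=\delta(\xi)$. For $|\beta-\xi|\le3\delta/4$, evaluating $\Psi$ at $\beta\pm\delta/4$ shows that $|P_\beta|\le8\Psi(\xi)/\delta$. For $|\alpha-\xi|\le\delta/2$, inequality (\ref{pair2}) with $\beta=\alpha\pm\delta/4$ then shows that $|H_\alpha|\le16\Psi(\xi)/\delta$.

So Lemma \ref{lem:local} applies to $[\xi-\delta/2,\xi+\delta/2]$ with $V=48\Psi(\xi)/\delta$ and, by (\ref{Psi}), with $E_0\asymp\Psi(\xi)/M$. It gives
\[
\int_{\xi-\delta/4}^{\xi+\delta/4}\frac{d\alpha}{R(\alpha)}\lesssim\sqrt M .
\]
The function $\delta(\cdot)$ is positive and $1$-Lipschitz. Hence $S_j$ is traversed in $\lesssim1+\int_{S_j}d\xi/\delta(\xi)$ steps of the form $\xi\mapsto\xi+\delta(\xi)/4$. Together with (\ref{del}), this proves (\ref{shell}).
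\end{proof}

We can now answer the question posed in the introduction.

\begin{thm}\label{thm:smooth}
Let $(A,b,L)$ be any data satisfying (\ref{as}). Let $\log\rho$ be uniform on any interval of length $\theta>0$, and let $Z$ be given by (\ref{Z}). Then, with an absolute constant $C$,
\[
\mathbb{E}\left[\sup_{\epsilon>0}\frac T\Lambda\right]\le C\sqrt Z,\qquad\mathbb{P}\left(\sup_{\epsilon>0}\frac T\Lambda>C\lambda\sqrt Z\right)\le\frac1{\lambda^2}\quad(\lambda\ge1).
\]
In particular, if the initial interval does not depend on $\epsilon$, then $T=O(\log(1/\epsilon))$ as $\epsilon\to0$ for almost every $\rho>0$.
\end{thm}

\begin{proof}
Since $M$ does not depend on $\epsilon$, Theorem \ref{thm:main} gives $\sup_\epsilon T/\Lambda\lesssim\sqrt M$. By Proposition \ref{prop:tail}, $\mathbb{E}\sqrt M\le4\sqrt Z$ and $\mathbb{P}(M>3Z\lambda^2)\le\lambda^{-2}$. In particular, $M$ is finite almost everywhere.
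\end{proof}

\begin{rem}
The experiments in \cite{XWY19} select $\rho$ by the L-curve method, which solves (P) for many parameters. Suppose that these form a randomly shifted geometric grid $\rho_i=\rho_0\exp((i+U)\theta/N)$, $i=0,\dots,N-1$, with $U$ uniform on $[0,1]$. By Theorem \ref{thm:smooth}, the expected total number of (TRS) for the whole grid is $\lesssim N\sqrt Z\,\bar\Lambda$, where $\bar\Lambda$ bounds $\Lambda$ on the range considered. This includes the parameter that is finally selected, even though the selection depends on the data.
\end{rem}

\section{Lower bounds on the number of iterations}

We first show that, on smooth instances, the growth rate of the solution norm also bounds the cost from below.

\begin{thm}\label{thm:lower}
Fix the data, $\rho$ and the initial interval. Suppose that $K_\alpha\succ0$ on $[\alpha_{\min},\alpha_{\max}]$, that $\alpha^*\in(\alpha_{\min},\alpha_{\max})$ is the only global minimizer of $\G$, and that $\G''(\alpha^*)>0$. Then $\gamma:=d\log\alpha^*/d\log\rho$ exists, $\chi:=\sqrt{2+2\gamma}>1$, and
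\[
\frac{\chi-1}2\le\left(\log\frac{\chi+1}{\chi-1}\right)^{-1}\le\liminf_{\epsilon\to0}\frac T{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac T{\log(1/\epsilon)}\lesssim\chi .
\]
In particular, if $\gamma\ge0$, then $T\asymp\sqrt{1+\gamma}\,\log(1/\epsilon)$ for all small $\epsilon$.
\end{thm}

\begin{proof}
In this proof, $c_0$, $C_0$ and the constants in $O(\cdot)$ may depend on the instance, but not on $\epsilon$.

By the implicit function theorem, $x_\alpha$, $\nu_\alpha$ and $\G$ are smooth in $(\alpha,\rho)$. We have $(\alpha\G)'=\nu_\alpha+h_\alpha$ by (\ref{trap}), and $\rho\,\partial\G/\partial\rho=h_\alpha$ by the envelope theorem. Theorem \ref{thm:path} shows that $\alpha^*(\cdot)$ is locally bounded, so uniqueness makes it continuous at $\rho$. Put $\kappa=\alpha^*\G''(\alpha^*)$. The implicit function theorem for $\G'=0$ gives $\gamma=-h'/\kappa$, where the derivative is taken in $\alpha$ at $\alpha^*$. Since $\nu'+h'=\kappa$ there, we get
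\[
\nu'=\chi^2\kappa/2,\qquad\mu'=(\chi^2-1)\kappa\qquad\text{at }\alpha^* .
\]
We have $\|x_\alpha-x_\beta\|\ge|\sqrt{\alpha-1}-\sqrt{\beta-1}|$. So there is $c_0>0$ such that, on the initial interval,
\begin{equation}
(x_\alpha-x_\beta)^TK_\beta(x_\alpha-x_\beta)\ge c_0(\alpha-\beta)^2. \label{strict}
\end{equation}
Adding (\ref{id}) in both orders gives $\mu'\ge2c_0$. Hence $\chi>1$.

\emph{Upper bound.} With $\xi=\alpha-\alpha^*$, we have
\[
E(\alpha)=\kappa\xi^2/2+O(|\xi|^3)+\epsilon\alpha,\qquad s_\alpha=\kappa\xi+O(\xi^2)+\epsilon .
\]
For small $\epsilon$, this gives $R(\alpha)\gtrsim(|\xi|+\sqrt{\epsilon/\kappa})/\chi$ on a fixed neighborhood of $\alpha^*$. On the rest of the initial interval, $R$ is bounded below independently of $\epsilon$. The upper bound follows from Proposition \ref{prop:count}.

\emph{Lower bound.} Let $[\alpha_1,\alpha_2]$ be an interval of the final partition, so that $LB\ge v-\epsilon$. The quadratic $q(\alpha)=\alpha(\uG(\alpha)-v+\epsilon)$ has leading coefficient $c_1$, and
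\begin{equation}
0\le q\le E\ \text{ on }[\alpha_1,\alpha_2],\qquad q(\alpha_i)=E(\alpha_i),\quad i=1,2. \label{final}
\end{equation}
Evaluate $q\ge0$ at the point dividing the interval in the ratio $\sqrt{E(\alpha_1)}:\sqrt{E(\alpha_2)}$. This gives
\[
c_1(\alpha_2-\alpha_1)^2\le\left(\sqrt{E(\alpha_1)}+\sqrt{E(\alpha_2)}\right)^2 .
\]
Fix $\chi'\in(1,\chi)$ and put $\xi_i=\alpha_i-\alpha^*$. As $\xi_1,\xi_2\to0$, the coefficient $c_1$ tends to $\chi^2\kappa/2$. So there is $\zeta>0$ such that
\begin{equation}
\chi'(\xi_2-\xi_1)\le|\xi_1|+|\xi_2|+2C_0\sqrt\epsilon\qquad\text{whenever }|\xi_1|,|\xi_2|\le\zeta. \label{ratio}
\end{equation}

Next, we show that for small $\zeta'>0$ and small $\epsilon$, every final interval containing a point $\alpha_0$ with $|\alpha_0-\alpha^*|\le\zeta'$ has length at most $\zeta/2$. By (\ref{gap}), (\ref{strict}) and (\ref{final}),
\[
c_0(\alpha-\alpha_1)(\alpha_2-\alpha)\le E(\alpha)=O(\xi^2+\epsilon)\qquad\text{on }[\alpha_1,\alpha_2].
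\]
If the length exceeds $\zeta/2$, move from $\alpha_0$ toward the farther endpoint by $\ell=\zeta'+\sqrt\epsilon\le\zeta/8$. At the point reached, the last inequality gives $c_0\ell\zeta/8=O(\ell^2)$. This is false for small $\ell$.

Thus (\ref{ratio}) holds for all final intervals that meet $[\alpha^*-\zeta',\alpha^*+\zeta']$. Any of them containing $\alpha^*$ has length $O(\sqrt\epsilon)$. For those to the right of $\alpha^*$, (\ref{ratio}) reads
\[
\xi_2+C_0\sqrt\epsilon\le\frac{\chi'+1}{\chi'-1}\left(\xi_1+C_0\sqrt\epsilon\right),
\]
and the left side is symmetric. Each side therefore contains at least
\[
\frac{\frac12\log(1/\epsilon)-O(1)}{\log\frac{\chi'+1}{\chi'-1}}
\]
intervals. Letting $\chi'\to\chi$ completes the proof.
\end{proof}

The next example shows that a dimension-free logarithmic bound cannot hold for every $\rho$, and that the square roots in Theorems \ref{thm:main} and \ref{thm:smooth} are needed.

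\begin{exam}
Let $0<\epsilon\le1/2$, $n\ge\epsilon^{-1/2}$, $m=n+1$, and $\sigma_i=n/(n+i)$ for $i=1,\dots,n$. Take
\[
A=\begin{pmatrix}{\rm diag}\left(\sqrt{4-(1+\sigma_i)^2}\right)\\0\end{pmatrix},\qquad b=(0,\dots,0,2)^T,\qquad L={\rm diag}(\sigma_i).
\]
Since $A^Tb=0$, we have
\[
\nu_\alpha=\min_i\left\{4-(1+\sigma_i)^2+\alpha\rho\sigma_i^2\right\},\qquad\alpha\G(\alpha)=4+(\alpha-1)\nu_\alpha .
\]
Let $|\log\rho|\le\epsilon$. Every global minimizer of $\G$ is one of the numbers $(2+i/n)/\sqrt\rho$, so we may start from $[3/2,4]$. For $\rho=1$,
\[
\G(\alpha)=3+\frac1\alpha\min_i\sigma_i^2\left(\alpha-2-\frac in\right)^2 .
\]
Hence $v=3$, and $\G\le3+\epsilon$ on $[2,3]$. Moving $\rho$ within the stated range changes $\G$ and $v$ by a factor of at most $e^\epsilon$. So $E\lesssim\epsilon$ on $[2,3]$ for all these $\rho$.

Every interval has $c_1\ge\rho/4\ge1/8$. A quadratic with leading coefficient $c_1$ varies by at least $c_1\ell^2/4$ on an interval of length $\ell$. By (\ref{final}), which holds for every instance, each final interval meets $[2,3]$ in length $\lesssim\sqrt\epsilon$. Consequently,
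\[
T\gtrsim\epsilon^{-1/2}\qquad\text{whenever }|\log\rho|\le\epsilon .
\]
Here $\Gamma\le4$, $\Lambda\lesssim\log(1/\epsilon)$ and $\theta=2\epsilon$, so Theorem \ref{thm:smooth} gives $\mathbb{E}\,T\lesssim\epsilon^{-1/2}\log(1/\epsilon)$. The exponent $1/2$ of $Z$ therefore cannot be lowered. The same is true of the exponent of $M$ in Theorem \ref{thm:main}, because Proposition \ref{prop:tail} and Jensen's inequality give $\mathbb{E}\,M^p\lesssim Z^p$ for $0<p<1/2$.
\end{exam}

\section{Conclusions}

The cost of the BTD algorithm is controlled by the rate at which the solution norm increases along the regularization path. Since $\sqrt\rho\,(\|x^*(\rho)\|^2+1)$ is monotone, this rate is large only on a small set of parameters, whatever the data. The algorithm therefore certifies global optimality after $O(\log(1/\epsilon))$ trust region subproblems for almost every $\rho$, and in expectation under a random relative change of $\rho$ alone. The dimension can affect the expected cost only through logarithms of norms, condition numbers and the initial interval. This agrees with the behavior observed in \cite{XWY19}. Our absolute constants are large, however, so the upper bounds account for the order of growth and not for the specific count of twenty. It remains to find good constants, and to see whether the argument extends to models with several regularization parameters.

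\end{document}
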